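# Exact Re-optimization of Binary Mixed-Integer Programs with Single-Exponential Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimization problems in which $n$ binary variables enter the objective linearly and their costs are revealed only after a preprocessing stage. The constraints and the rest of the objective are arbitrary, except that each feasible fixing of the binary variables must leave a subproblem with a rational optimal value of at most $L$ bits. For every $\varepsilon\in[1/n,1]$, we construct a table of size $(2/\varepsilon)^{O(n)}$ from which a randomized algorithm finds an exactly optimal solution, for any rational cost vector, in expected time $2^{\varepsilon n}$. Polynomial factors in $n$, $L$ and the length of the cost vector are omitted. In particular, the algorithm decides membership in the stability region of any solution. To our knowledge, earlier general methods with $2^{O(n)}$ storage need time $2^{n-o(n)}$. When the subproblems are accessible only through an oracle, time $2^{\varepsilon n}$ requires $\Omega(2^{(1-\varepsilon)n})$ bits of storage. As an application, we solve unconstrained binary quadratic programs with arbitrary rational coefficients in expected time $(2-\delta)^n$ times a polynomial, for an absolute constant $\delta>0$, without matrix multiplication.

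*Key words:* Re-optimization, stability analysis, binary integer programming, time-space trade-offs.

## 1 Introduction

Many integer programs are formulated long before their objective coefficients are known. Kılınç-Karzan, Toriello, Ahmed, Nemhauser and Savelsbergh [16] model this situation in two stages. In the first stage, the problem is known except for the cost vector $c$ of its $n$ binary variables, and there is time to solve related problems and store the results. In the second stage, $c$ arrives. One must then quickly decide whether a given solution is optimal, and replace it if it is not.

The cost vectors for which a solution is optimal form its *stability region*. The method of [16] places this region between two polyhedra with few inequalities and keeps a short list of alternative solutions. It gives no answer for vectors between the two polyhedra, and the list need not contain the new optimum. We ask how much must be stored to obtain an exact answer for every $c$.

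Two baselines are available. One can store the best completion of each of the $2^n$ binary vectors and scan them all when $c$ arrives. Alternatively, one can locate $c$ among the at most $4^n$ hyperplanes on which two solutions tie. General point location structures [13,17] do so in polynomial time, with storage $2^{O(n^2)}$. Using point location for $\sqrt n$ variables and enumerating the others reduces the storage to $2^{O(n)}$, but the time returns to $2^{n-o(n)}$. Tabulating all integer cost vectors with entries in $[-M,M]$ has the same defect: within $2^{O(n)}$ storage, it saves only a factor $2^{O(n/\log M)}$.

Our main result, Theorem 4.2, shows that single-exponential storage makes the exponent of the running time arbitrarily small. Suppose that the subproblems obtained by fixing the binary variables have rational optimal values of at most $L$ bits. Up to polynomial factors, for every $\varepsilon\in[1/n,1]$ we obtain

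$$\text{storage } (2/\varepsilon)^{O(n)},\qquad \text{expected second-stage time } 2^{\varepsilon n}.$$

The algorithm is randomized, but its answer is always optimal. The rational vector $c$ need not be random or close to an estimate. For fixed $\varepsilon$, the storage is polynomial in $2^n$. For $\varepsilon=1/n$, the time is polynomial and the storage is $n^{O(n)}$.

The construction works with sums of solutions. Two equally long tuples of binary vectors with the same sum have the same total linear cost for every $c$, so they can be compared in advance. As a result, a sum of nearly optimal solutions identifies a precomputed set of nearly optimal solutions. Because the variables are binary, there are few possible sums, and a short list of them suffices to keep track of an optimum while the optimality gap is repeatedly halved.

The complexity of postoptimality analysis for binary programs is studied in [18], and parametric analysis of the objective in [9]. Recent work on re-optimization includes the computational study [6] and the dual bounds of [11]. Closest to our setting is [15], which builds linear decision trees that return an optimal solution for each cost vector. It is shown in [8] that $\tilde O(n^2)$ comparisons suffice for pure binary problems, although choosing them may take exponential time.

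Several of our tools have precedents. The sets in Section 2 are discrete analogues of Macbeath regions, and our descent through scales resembles their use for approximate polytope membership in [3]. Sampling a tuple and applying the pigeonhole principle is familiar from additive combinatorics [7]. Lemma 3.1 is a binary counterpart of Barvinok's approximation of convex bodies [5], proved by the counting argument of [12]. Single-exponential constructions of nets in general norms appear in [2,10]; we include a short one to keep the paper self-contained. Our blockwise rounding follows the pattern of the nearest plane algorithm [4].

Section 2 develops the properties of sums. Section 3 shows how to round a cost vector to one of few representatives. Section 4 gives the algorithm and proves the main theorem. Section 5 contains applications and a lower bound, and Section 6 lists open questions.

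## 2 Recombination Sets

Consider the problem

$$\begin{aligned}\max\ & cx+h(y)\\ \text{s.t. }&(x,y)\in X\\ &x\in\{0,1\}^n.\end{aligned}\tag{$P(c)$}$$

Let $V\neq\emptyset$ be the set of binary vectors that have a feasible completion. For $x\in V$, let

$$v(x)=\max\{h(y):(x,y)\in X\}.$$

We assume that this maximum is attained and is rational, with numerator and denominator at most $2^L$ in absolute value. The first stage receives $V$ and $v$, which can be found by solving $2^n$ subproblems. The second stage must maximize $cx+v(x)$ over $V$. An optimal completion can be kept with each $x$; we do not count the space for these completions.

Running times are bit complexities on a random-access machine. The notation $O^*$ hides factors polynomial in $n$ and $L$, and in the second stage also in the encoding length of $c$.

We first reduce to bounded integer data. Frank and Tardos [14] give a polynomial-time algorithm that, for $w\in\mathbb Q^d$ and a positive integer $N$, finds $\tilde w\in\mathbb Z^d$ with

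$$\|\tilde w\|_\infty\le 2^{4d^3}N^{d(d+2)}$$

such that $wb$ and $\tilde wb$ have the same sign for all $b\in\mathbb Z^d$ with $\|b\|_1<N$. Apply it to $(c,1)$ with $N=(n+2)4^L+1$, and divide by the last coordinate, which is positive. This preserves the order of the solutions. The new costs have numerators and a common denominator bounded by an integer $\Delta$ that is known in advance and has polynomial length.

Distinct objective values now differ by at least $1/(\Delta4^L)$. Multiply all $c_i$ and $v(x)$ by $(n+1)\Delta4^L$ and round down. Rounding lowers each objective value by less than $n+1$, so strict inequalities between solutions are preserved. We may therefore assume that **all $c_i$ and $v(x)$ are integers in $[-U,U]$**, where the integer $U$ is known in advance and $\log U$ is polynomial in $n$ and $L$.

Throughout the paper, $q\ge2$ is an integer parameter, and

$$k=q^2,\qquad \kappa=(k+1)^{\lceil n/q\rceil},\qquad K=1+2\kappa n\ln(q+1).$$

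Tuples may contain repeated members. Let $V_j\subseteq\{0,\dots,j\}^n$ be the set of sums of $j$-tuples from $V$, and define

$$v_j(s)=\max\Big\{\sum_{i=1}^j v(x^i):x^1,\dots,x^j\in V,\ \sum_{i=1}^jx^i=s\Big\},$$

with $v_j(s)=-\infty$ for $s\notin V_j$. The recurrence

$$v_j(s)=\max_{x\in V}\{v(x)+v_{j-1}(s-x)\}$$

computes $v_1,\dots,v_k$ in time $O^*(q^{O(n)})$.

For a given $c$, let $z$ be the optimal value of $P(c)$ and put $f_j(s)=cs+v_j(s)$. The *regret* of $x\in V$ is $r(x)=z-cx-v(x)\ge0$. The regret of a tuple is the sum of the regrets of its members. The least regret of a $j$-tuple with sum $s\in V_j$ is therefore

$$jz-f_j(s).\tag{1}$$

**Definition 2.1** *For $s\in V_k$ and $\tau\ge0$, the* recombination set *of $s$ at level $\tau$ is*

$$R(s,\tau)=\{x\in V:v(x)+v_{k-1}(s-x)\ge v_k(s)-\tau\}.$$

This set is nonempty and does not depend on $c$. Its usefulness comes from the next observation, which holds for every $c$.

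**Lemma 2.1** *Suppose a $k$-tuple with sum $s$ has regret at most $\tau$. Then all its members belong to $R(s,\tau)$, and every element of $R(s,\tau)$ has regret at most $2\tau$.*

**Proof.** Let $\rho=kz-f_k(s)$. By (1), $0\le\rho\le\tau$. A vector belongs to $R(s,\tau)$ exactly when it is a member of a $k$-tuple with sum $s$ and regret at most $\rho+\tau$. Since $\tau\le\rho+\tau\le2\tau$ and regrets are nonnegative, both assertions follow. ∎

We next show that few sums account for all the members of any given set. For $W\subseteq\mathbb Z^n$, say that $s$ *$j$-covers* $w$ in $W$ if $w$ is a member of a $j$-tuple from $W$ with sum $s$.

**Lemma 2.2** *Let $a$ and $j$ be positive integers with $j\ge q$ and $ja\le k$, and let $\emptyset\ne W\subseteq\{0,\dots,a\}^n$.*

*i) With probability at least $3/4$, the sum of $j$ independent uniform elements of $W$ $j$-covers at least $|W|/(2\kappa)$ elements in $W$.*

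*ii) There is a list of at most $K$ sums of $j$-tuples from $W$ that together $j$-cover $W$. It can be computed deterministically in time $q^{O(n)}$.*

**Proof.** A sum that covers fewer than $|W|/(2\kappa)$ elements arises from fewer than $(|W|/(2\kappa))^j$ tuples. There are at most $(k+1)^n\le\kappa^j$ possible sums. Hence such sums arise from at most $2^{-j}|W|^j$ tuples in total, which proves (i).

For (ii), repeatedly apply (i) to the elements not yet covered. Each chosen sum removes at least a $1/(2\kappa)$ fraction of them. The process ends after at most $1+2\kappa\ln|W|$ steps, and this is at most $K$ because $a\le q$. To perform a step deterministically, compute all $(j-1)$-fold sums of the remaining elements by dynamic programming, and count the elements covered by each $s\in\{0,\dots,k\}^n$. ∎

## 3 Approximating the Cost Vector

For a nonempty $R\subseteq\{0,1\}^n$ and $u\in\mathbb R^n$, write

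$$\omega_R(u)=\max_{x,x'\in R}u(x-x').$$

Replacing $c$ by $\tilde c$ changes each comparison within $R$ by at most $\omega_R(c-\tilde c)$. We want to make this error small while choosing $\tilde c$ from a set of size $q^{O(n)}$. There will be no time to scan that set, or to scan $R$. We deal with $R$ first.

**Lemma 3.1** *Every nonempty $R\subseteq\{0,1\}^n$ has a nonempty subset $B$ with $|B|\le q(q+1)^{n/q}$ such that*

$$\omega_R(u)\le2q\,\omega_B(u),\qquad\forall\,u\in\mathbb R^n.$$

*Such a set can be computed in time $q^{O(n)}$.*

**Proof.** Call a set *independent* if any two distinct subsets of the same cardinality, at most $q$, have different sums. Greedily choose a maximal independent $B\subseteq R$. An independent set has at most $(q+1)^n$ subsets of each cardinality up to $q$, so each greedy test takes time $q^{O(n)}$. If $|B|\ge q$, then

$$(|B|/q)^q\le\binom{|B|}{q}\le(q+1)^n,$$

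which gives the size bound.

Let $x\in R\setminus B$. Take two subsets showing that $B\cup\{x\}$ is not independent, and delete their common elements. One of them still contains $x$, since $B$ is independent. Thus

$$x+b^1+\dots+b^{j-1}=a^1+\dots+a^j$$

for some $j\le q$ and $a^i,b^i\in B$. It follows that $|u(x-a^j)|\le(q-1)\omega_B(u)$. Every value of $u$ on $R$ is therefore within $(q-1)\omega_B(u)$ of a value on $B$, so $\omega_R(u)\le(2q-1)\omega_B(u)$. ∎

For the rest of this section, fix a norm

$$\|u\|=\|Au\|_\infty/D,$$

where $A$ is an integer $m\times n$ matrix of rank $n$ and $D$ is a positive integer. For an interval of indices $I=\{a+1,\dots,b\}$, define a norm on $\mathbb R^I$ by

$$\|t\|_I=\min\{\|u\|:u_1=\dots=u_a=0,\ u_I=t\}.$$

It is evaluated by a linear program with at most $n+1$ variables and $2m$ inequalities. Every linear program counted in this section has this form.

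If $I$ is split into an initial interval $I'$ and a final interval $I''$, then

$$\|p\|_{I'}=\min_w\|(p,w)\|_I,\qquad \|w\|_{I''}=\|(0,w)\|_I.\tag{2}$$

Let $\operatorname{lift}(p)\in\mathbb R^I$ be a vector $(p,w)$ attaining the first minimum. We obtain it from a basic optimal solution of the linear program, selected by a fixed deterministic rule.

**Definition 3.1** *An* $\eta$-net *for $I$ is a finite set $\mathcal M\subseteq\mathbb R^I$ such that each $t$ with $\|t\|_I\le1$ satisfies $\|t-w\|_I\le\eta$ for some $w\in\mathcal M$.*

An approximation on $I'$ can be extended to $I$ with only an additive loss.

**Lemma 3.2** *Let $\mathcal M$ be an $\eta$-net for $I''$. If $\|t\|_I\le1$ and $\|t_{I'}-p\|_{I'}\le\xi\le1$, then some $w\in\mathcal M$ satisfies*

$$\|t-\operatorname{lift}(p)-(0,4w)\|_I\le\xi+4\eta.$$

**Proof.** By (2), there is $g\in\mathbb R^I$ with $g_{I'}=t_{I'}-p$ and $\|g\|_I\le\xi$. Also, $\|\operatorname{lift}(p)\|_I=\|p\|_{I'}\le1+\xi$. Consequently,

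$$t-g-\operatorname{lift}(p)=(0,w'),\qquad \|w'\|_{I''}\le2+2\xi\le4.$$

Choose $w\in\mathcal M$ within distance $\eta$ of $w'/4$ and apply the triangle inequality. ∎

**Lemma 3.3** *Let $|I|=d$ and let $\eta\in(0,1]$ be rational. An $\eta$-net for $I$ with at most $(7/\eta)^d$ elements can be computed deterministically by solving $(2/\eta)^{O(d)}$ linear programs.*

**Proof.** If $d=1$, take the points $j\eta/\|1\|_I$ for integers $|j|\le1/\eta$. Otherwise, split $I$ into halves and recursively construct $(\eta/10)$-nets $\mathcal M'$ and $\mathcal M''$. By Lemma 3.2, the points

$$\operatorname{lift}(p)+(0,4w),\qquad p\in\mathcal M',\ w\in\mathcal M'',$$

form an $(\eta/2)$-net for $I$. Discard those of norm greater than $1+\eta/2$. From the rest, greedily select a maximal subset with pairwise distances greater than $\eta/2$. This subset is an $\eta$-net. The balls of radius $\eta/4$ around its points are disjoint and lie in a ball of radius $1+3\eta/4$. Comparing volumes bounds its size by $(4/\eta+3)^d\le(7/\eta)^d$.

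There are fewer than $2d$ recursive calls. A call at depth $i\le\lceil\log_2d\rceil$ has dimension $d_i\le\lceil d/2^i\rceil$ and examines at most $(70\cdot10^i/\eta)^{d_i}$ points. The number of its linear programs is at most quadratic in this quantity. Since $id_i\le2d$, the stated bound follows. ∎

We now use nets on short intervals to round in the whole space.

**Proposition 3.4** *Let $\beta=1/(64q^3)$. There are a set $\mathcal N\subseteq\mathbb Q^n$ of size at most $(1792q^4)^n$ and a deterministic algorithm that maps every rational $u$ to some $\tilde u\in\mathcal N$, such that*

$$\|u\|\le1\quad\Longrightarrow\quad\|u-\tilde u\|\le\beta.$$

*The set $\mathcal N$ depends only on $A$, $D$ and $q$. Rounding takes $q^{O(1+n/q)}$ linear programs, and listing $\mathcal N$ takes $q^{O(n)}$ linear programs. All numbers have length polynomial in $n$, $\log q$, and the lengths of $D$ and the entries of $A$ and $u$.*

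**Proof.** Partition the indices into consecutive intervals $I_1,\dots,I_\ell$, where $\ell\le q$ and $|I_i|\le\lceil n/q\rceil$. Put $J_i=I_1\cup\dots\cup I_i$ and $\eta=\beta/(4q)$. Use Lemma 3.3 to compute an $\eta$-net $\mathcal M_i$ for each $I_i$.

Let $p^1$ be a point of $\mathcal M_1$ closest to $u_{I_1}$ in $\|\cdot\|_{I_1}$. For $i\ge2$, let $p^i$ be closest to $u_{J_i}$ in $\|\cdot\|_{J_i}$ among the points

$$\operatorname{lift}(p^{i-1})+(0,4w),\qquad w\in\mathcal M_i.$$

Break ties by a fixed rule and return $\tilde u=p^\ell$. If $\|u\|\le1$, then $\|u_{J_i}\|_{J_i}\le1$ for every $i$. Induction with Lemma 3.2 gives

$$\|u_{J_i}-p^i\|_{J_i}\le4i\eta\le\beta.$$

The output is determined by one choice from each $\mathcal M_i$. Let $\mathcal N$ consist of the results of all such choices. Then $|\mathcal N|\le(7/\eta)^n=(1792q^4)^n$. Constructing and scanning the $\ell$ nets takes $q^{O(1+n/q)}$ linear programs, and following all sequences of choices takes $q^{O(n)}$.

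Finally, each point constructed here or in Lemma 3.3 is formed from at most $n$ one-dimensional net points by fewer than $n$ operations $\operatorname{lift}(p)+(0,4w)$. By Cramer's rule, a lift multiplies the common denominator and the largest absolute entry by factors of polynomial length, whose bounds do not depend on $p$. All lengths therefore remain polynomial. ∎

## 4 The Algorithm

Let $\tau_0$ be the least power of two with $\tau_0\ge2k(n+1)U$. Every $k$-tuple has regret at most $\tau_0$.

Algorithm 1 considers each recombination set together with each rounded cost vector. It finds the best solutions in the set under that vector and records a short list of sums covering them.

---

**Algorithm 1** Table Construction

*Require:* $V$, $v$ and $q$.

1. Store $v_1,\dots,v_k$. For each $s\in V_k$, store a member $x(s)$ of a tuple attaining $v_k(s)$.
2. Using Lemma 2.2, store a list $S_0\subseteq V_k$ of at most $K$ sums that $k$-cover $V$.
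3. For each $s\in V_k$ and $\tau\in\{1,2,4,\dots,\tau_0\}$, set $R=R(s,\tau)$ and do the following.

   a. Store a set $B\subseteq R$ given by Lemma 3.1. Associate with $(s,\tau)$ the norm
   $$\|u\|=\max\{\omega_B(u)/(4\tau),\ \|u\|_\infty/(2U)\}.\tag{3}$$

   b. Store a vertex $c^0=c^0(s,\tau)$ of the polytope
   $$\|c^0\|_\infty\le U,\qquad c^0(x-x')+v(x)-v(x')\le2\tau,\quad\forall\,x,x'\in R.\tag{4}$$
   If the polytope is empty, store $c^0=0$.

   c. Let $\mathcal N$ be given by Proposition 3.4 for the norm (3). For each $\tilde u\in\mathcal N$, put $\tilde c=c^0+\tilde u$ and
   $$R'=\Big\{x\in R:\tilde cx+v(x)\ge\max_{x'\in R}\big(\tilde cx'+v(x')\big)-\frac{\tau}{8q^2}\Big\}.$$
   Using Lemma 2.2, store a list $\Lambda(s,\tau,\tilde u)$ of at most $K$ sums of $q$-tuples from $R'$ that $q$-cover $R'$.

---

The norm (3) has the form required in Section 3, with $D=4\tau U$ and $m\le|B|^2+n$.

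Algorithm 2 maintains a list $S$ of at most $K$ sums. Each pass first replaces every sum by a stored list. This improves the accuracy but may produce $K^2$ entries. The pass then merges the entries by random addition until at most $K$ remain.

---

**Algorithm 2** Exact Re-optimization

*Require:* The stored table and a cost vector $c$.

1. Set $S\leftarrow S_0$.
2. For $\tau=\tau_0,\tau_0/2,\dots,1$, do the following.

   a. For each $s\in S$, round $c-c^0(s,\tau)$ to $\tilde u$ by Proposition 3.4, using the norm of $(s,\tau)$. Let $W$ be the union of the resulting lists $\Lambda(s,\tau,\tilde u)$.

   b. Set $\theta\leftarrow\max_{w\in W}f_q(w)-\tau/(4q)$. Delete from $W$ every $w$ with $f_q(w)<\theta$. Set $S\leftarrow\emptyset$.

   c. While $W\neq\emptyset$, perform the following trial. Let $s$ be the sum of $q$ independent uniform elements of $W$, and compute
   $$E=\{w\in W:f_{k-q}(s-w)\ge(q-1)\theta\}.$$
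   If $|E|\ge|W|/(2\kappa)$, add $s$ to $S$ and delete $E$ from $W$.
3. Return $x(s)$ for an $s\in S$ maximizing $f_k(s)$.

---

At all times $W\subseteq V_q$ and $S\subseteq V_k$. Rounding always returns an element of $\mathcal N$, so every list requested in Step 2a has been stored.

For the analysis, fix an optimal binary vector $\hat x$ of $P(c)$. Call a sum *$\tau$-good* if it is the sum of a $k$-tuple that contains $\hat x$ and has regret at most $\tau$.

**Proposition 4.1** *Suppose that, at the start of the pass with level $\tau$, the list $S$ has at most $K$ entries and contains a $\tau$-good sum. Then the pass makes at most $4K/3$ trials in expectation. When it ends, $S$ has at most $K$ entries and contains a $(\tau/2)$-good sum.*

**Proof.** Let $s\in S$ be $\tau$-good and let $R=R(s,\tau)$. By Lemma 2.1, $\hat x\in R$ and all regrets in $R$ lie in $[0,2\tau]$. Thus $c$ satisfies (4), so the polytope is nonempty and the stored $c^0$ also satisfies (4). Adding the inequality for $c$ and $(x,x')$ to the inequality for $c^0$ and $(x',x)$ gives

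$$\omega_R(c-c^0)\le4\tau.$$

Since also $\|c-c^0\|_\infty\le2U$, we have $\|c-c^0\|\le1$ in the norm (3).

Let $\tilde u$ be the rounding of $c-c^0$, and let $\tilde c$ and $R'$ be the corresponding objects in Algorithm 1. Put $\gamma=\tau/(8q^2)$. Lemma 3.1 and Proposition 3.4 yield

$$\omega_R(c-\tilde c)\le2q\,\omega_B(c-\tilde c)\le\frac{2q\cdot4\tau}{64q^3}=\gamma.$$

Under $\tilde c$, no element of $R$ is therefore better than $\hat x$ by more than $\gamma$. Hence $\hat x\in R'$. Conversely, each $x\in R'$ is worse than $\hat x$ by at most $\gamma$ under $\tilde c$, and so has regret at most $2\gamma$ under $c$.

It follows that $\Lambda(s,\tau,\tilde u)$ contains the sum $\hat w$ of a $q$-tuple that includes $\hat x$ and has regret at most

$$\sigma=2q\gamma=\tau/(4q).$$

By (1), the set $W$ formed in Step 2a satisfies

$$qz-\sigma\le f_q(\hat w)\le\max_{w\in W}f_q(w)\le qz.$$

Consequently,

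$$qz-2\sigma\le\theta\le qz-\sigma,\tag{5}$$

and $\hat w$ survives Step 2b.

Now consider a trial, and call its sum $s'$. If $s'$ $q$-covers $w$ in the current $W$, then $s'-w$ is a sum of $q-1$ vectors with $f_q$-value at least $\theta$. Concatenating their best tuples gives $f_{k-q}(s'-w)\ge(q-1)\theta$, so $w\in E$. By Lemma 2.2(i) with $a=j=q$, each trial succeeds with probability at least $3/4$, whatever happened before. Each success removes at least a $1/(2\kappa)$ fraction of $W$. Since $|W|\le(q+1)^n$, there are at most $K$ successes. This proves the bounds on $|S|$ and on the number of trials.

Finally, let $s'$ be the sum added to $S$ when $\hat w$ is deleted. By (5),

$$f_{k-q}(s'-\hat w)\ge(q-1)\theta\ge(k-q)z-2(q-1)\sigma.$$

By (1), $s'-\hat w$ is the sum of a $(k-q)$-tuple with regret at most $2(q-1)\sigma$. Append the $q$-tuple found for $\hat w$. The result is a $k$-tuple with sum $s'$ that contains $\hat x$ and has regret at most $(2q-1)\sigma\le\tau/2$. ∎

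We can now prove the main result.

**Theorem 4.2** *Suppose the values $v(x)$, $x\in V$, are given and are rational with numerators and denominators at most $2^L$ in absolute value. For every $\varepsilon\in[1/n,1]$, a table can be constructed deterministically in time and space*

$$O^*\big((2/\varepsilon)^{O(n)}\big)$$

*with the following property. Given any $c\in\mathbb Q^n$, a randomized algorithm using the table returns an optimal binary vector for $P(c)$ in expected time $O^*(2^{\varepsilon n})$. The answer is always optimal, and all implied constants are absolute.*

**Proof.** Apply the reduction to integer data from Section 2, followed by Algorithms 1 and 2.

The list $S_0$ covers $\hat x$, so it contains a $\tau_0$-good sum. By Proposition 4.1, the final list contains a $(1/2)$-good sum. Regrets are nonnegative integers, so this sum has $f_k$-value $kz$, which is the largest possible. For the sum $s$ selected in Step 3, any tuple attaining $v_k(s)$ thus has regret zero. Its member $x(s)$ is optimal.

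Algorithm 1 treats at most $(k+1)^n(1+\log_2\tau_0)$ pairs $(s,\tau)$. For each pair, it solves (4), which has at most $4^n+2n$ inequalities, and treats at most $(1792q^4)^n$ rounded vectors. By Lemmas 2.2 and 3.1 and Proposition 3.4, its total time and space are $O^*(q^{O(n)})$.

Algorithm 2 makes $1+\log_2\tau_0$ passes. Each pass performs at most $K$ roundings. A rounding solves $q^{O(1+n/q)}$ linear programs with $O(|B|^2+n)$ inequalities, and linear programs are solvable in polynomial time. The pass also performs at most $4K/3$ trials in expectation, each with at most $K^2$ table lookups. Keeping the table sorted makes a lookup polynomial in $n$, $L$ and $\log q$. The expected time is therefore

$$O^*\big(q^{a(1+n/q)}\big)$$

for an absolute constant $a\ge1$.

Choose $q=\lceil(2a/\varepsilon)^2\rceil$. Since $\log_2q\le2\sqrt q$, we have $q^{an/q}\le2^{\varepsilon n}$. Since $\varepsilon\ge1/n$, the factor $q^a$ is polynomial in $n$. Finally, $q^{O(n)}=(2/\varepsilon)^{O(n)}$. ∎

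To test whether $c$ belongs to the stability region of a solution, we compare its objective value with that of the returned solution, using the original data. One table thus gives an exact test for all the stability regions of the problem.

## 5 Complexity Results

Because the table can be built in single-exponential time, it is useful even when the first stage is charged to the running time. Let $b\ge1$ be an absolute constant such that, for $d$ binary variables, Theorem 4.2 with $\varepsilon=1/2$ has construction time $O^*(2^{bd})$. For $d\le1$, enumeration gives the same bounds.

**Corollary 5.1** *Under the assumptions of Theorem 4.2, let $0<\alpha\le1$. A table built in time and space $O^*(2^{(1+\alpha)n})$ allows exact re-optimization in expected time $O^*(2^{(1-\alpha/(2b))n})$. For a sequence of at least $2^{\alpha n}$ cost vectors, this bound holds per vector even when the construction time is included.*

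**Proof.** Let $d=\lfloor\alpha n/b\rfloor$. For each feasible assignment of the first $n-d$ variables, build a table for the remaining $d$ variables. This takes time $O^*(2^{n-d+bd})$, which is $O^*(2^{\alpha n}2^{n-d})$. Given $c$, query all the tables and return the best solution, in expected time $O^*(2^{n-d/2})$. Both assertions follow. ∎

Such a sequence of cost vectors can arise within a single problem.

**Corollary 5.2** *There is an absolute constant $\delta>0$ such that a quadratic polynomial with rational coefficients of at most $L$ bits can be maximized exactly over $\{0,1\}^n$ in expected time $O^*((2-\delta)^n)$, with no prior table. In particular, this holds for maximum cut with arbitrary rational weights.*

**Proof.** Let $d=\lfloor n/(b+1)\rfloor$, and split the variables into $x\in\{0,1\}^d$ and $x'\in\{0,1\}^{n-d}$. The objective has the form

$$g(x')+c(x')x+v(x),$$

where $g$ and $v$ are quadratic and $c$ is linear. All values of these functions have polynomial length. Build one table for $v$ and query it with $c(x')$ for every $x'$. Since $bd\le n-d$, the total expected time is

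$$O^*(2^{bd}+2^{n-d}2^{d/2})=O^*(2^{n-d/2}).\qquad∎$$

Williams [19] obtained a bound of this form for small integer weights through fast matrix multiplication. His reduction also handles large weights, given a truly subcubic algorithm for the min-plus product. The proof above uses neither product. It also remains valid when $g$, $c$ and $v$ are arbitrary rational-valued maps computable in polynomial time.

### 5.1 A Lower Bound on Storage

A second-stage algorithm could try to save space by solving subproblems as it needs them. If it can only treat them as a black box, exponential storage remains necessary. We use the standard device of guessing the stored information; see, for example, [1].

**Proposition 5.3** *Consider the instances with $V=\{0,1\}^n$ and $v(x)\in\{0,1\}$. Suppose a method stores $m$ bits for each instance and afterwards has access to the instance only by evaluating $v$. Suppose that, for every instance and every $c\in\{-2,0,2\}^n$, it always returns an optimal solution and makes at most $T$ evaluations in expectation, where $T$ is a positive integer. Then*

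$$(m+1)T\ge2^n/36.$$

**Proof.** Choose the integer $d$ with $18T\le2^d<36T$. If $d>n$, the assertion is immediate. Otherwise, put $H=2^{n-d}$ and choose a uniformly random map $g:\{0,1\}^{n-d}\to\{0,1\}^d$. Let $v$ equal one at the $H$ points $(p,g(p))$ and zero elsewhere. For the cost vector $(4p-2\cdot\mathbf 1,0)$, the unique optimal solution is $(p,g(p))$.

Guess the $m$ stored bits, run the method on these $H$ cost vectors, and evaluate $v$ at its answers. Stop if more than $3HT$ evaluations would be needed. By Markov's inequality, this procedure finds all $H$ ones with probability at least $2^{-m-1}$.

Now fix the guess and all other random choices of the procedure, and omit repeated evaluations. In a successful run, the positions of the $H$ ones in the sequence of oracle answers determine $g$. The procedure therefore succeeds for at most

$$\binom{3HT}{H}\le(9T)^H$$

of the $2^{dH}$ maps. Its success probability is at most $2^{-H}$. Hence $m+1\ge H>2^n/(36T)$. ∎

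In this model, time $2^{\varepsilon n}$ requires $\Omega(2^{(1-\varepsilon)n})$ bits for every fixed $\varepsilon<1$. The storage in Theorem 4.2 is thus optimal for fixed $\varepsilon$ up to the constant in the exponent.

## 6 Conclusions and Further Research

For binary mixed-integer programs whose subproblem values are rational numbers of polynomial length, single-exponential storage permits exact re-optimization in expected time $O^*(2^{\varepsilon n})$, for any fixed $\varepsilon>0$. No uncertainty region remains, and no bound on the change in the costs is needed.

The constants in the storage exponent are large, and we do not propose the construction as a practical method. Proposition 5.3 does not show that this exponent must grow as $\varepsilon$ decreases. In particular, we do not know whether $2^{O(n)}$ storage permits polynomial time. We also do not know whether an oracle for $v$ allows both storage and total second-stage time to be at most $(2-\delta)^n$, up to polynomial factors.

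Randomness enters only in Step 2c of Algorithm 2. A deterministic way to find a sum that covers many elements of $W$, within the same time bound, would make the entire method deterministic.
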